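\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathpazo,cite}
\usepackage[margin=1in]{geometry}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Nall}{\mathcal N}
\newcommand{\Nhull}{\mathcal N_{\rm hull}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\allowdisplaybreaks

\begin{document}

\title{On the optimal number of reflections for the linear best approximation problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The circumcentered--reflection method projects a point onto the intersection of $m$ affine subspaces by means of reflections onto them. We determine how many reflections this task requires in the worst case, for randomized methods working in exact arithmetic and arbitrary dimension. Assume that the subspaces intersect and that a linear regularity constant $\kappa\ge3\sqrt m$ is known. Then $\Theta(\sqrt m\,\kappa\log(1/\varepsilon))$ reflections are necessary and sufficient to reduce a known error bound by a factor $\varepsilon\le1/4$, and a circumcentered method attains this order. That method also reflects auxiliary random points. For methods that stay in the affine hull of the points already generated, as the classical ones do, the optimal count has an additional term of order $m(\kappa\log(1/\varepsilon))^{2/3}$, and it is again attained with circumcenters. For $4\le\kappa\le3\sqrt m$ we find the unrestricted count up to a logarithmic factor.

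\textbf{Keywords:} reflection; circumcenter; best approximation problem; linear regularity; oracle complexity.
\end{abstract}

\section{Introduction}

Let $\{U_i\}_{i\in I}$, with $I\coloneqq\{1,\ldots,m\}$ and $m\ge2$, be affine subspaces of $\RR^n$ such that $S\coloneqq\cap_{i\in I}U_i$ is nonempty. Given $x\in\RR^n$, the \emph{linear best approximation problem} reads
\begin{equation}\label{problem}
\text{Find the orthogonal projection } P_S(x)\text{ of $x$ onto $S$.}
\end{equation}
Its difficulty is usually measured by a \emph{linear regularity constant} \cite{BB}, that is, a number $\kappa\ge1$ with
\begin{equation}\label{reg}
\dist(v,S)\le\kappa\max_{i\in I}\dist(v,U_i)\qquad\text{for all }v\in\RR^n .
\end{equation}
Such a number always exists. It is at least $\sqrt m$ unless some $U_i$ can be discarded without changing $S$ (Lemma~\ref{basic}).

The circumcentered--reflection method (CRM) of Behling, Bello Cruz and Santos \cite{BBS1,BBS2} solves \eqref{problem} using only the reflections $R_{U_i}=2P_{U_i}-\Id$. It maps $x$ to the circumcenter of $x,R_{U_1}(x),\ldots,R_{U_m}\cdots R_{U_1}(x)$. It is shown in \cite{BBS2} that no point of the affine hull of these $m+1$ points is closer to $S$. Hence CRM converges linearly, and no method makes better use of that particular round of reflections. Later work treats isometries in Hilbert spaces \cite{BOW}, simultaneous reflections \cite{BBGS} and a sharp rate for two subspaces \cite{BC}. Our subject is the question behind this comparison: how fast can a reflection based method be when it is also free to choose what to reflect?

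To make the question precise, let a \emph{method} receive $m$, $\kappa$, the point $x$, a bound $\delta\ge\dist(x,S)$ and a tolerance $\varepsilon\in(0,1/4]$. It may ask for $R_{U_i}(w)$ at indices and points of its choice, and it has no other access to the subspaces. Random choices and exact computations are free. It \emph{succeeds} if it returns a point within distance $\varepsilon\delta$ of $P_S(x)$. Let $\Nall$ be the least budget of reflections with which some method succeeds with probability at least $3/4$ on every instance satisfying \eqref{reg}, in every dimension $n$. Let $\Nhull$ be the same quantity for \emph{hull methods}, which reflect and return only points of the affine hull of $x$ and the reflections already obtained. Alternating projections with any control, the Douglas--Rachford method, Cimmino's method, CRM and their Krylov or momentum accelerations are hull methods. Throughout, $L\coloneqq\log_2(1/\varepsilon)$.

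The simultaneous version of CRM contracts the error by $\sqrt{1-\kappa^{-2}}$ per round \cite[proof of Lemma~3.5]{BBGS}, and so needs $O(m\kappa^2L)$ reflections. Projecting onto the remotest set takes $O(\kappa^2L)$ steps, but every step calls for all $m$ distances. Nesterov's minimax scheme \cite[Section~2.3]{Nes} with restarts gives $O(m\kappa L)$. Accelerated randomized Kaczmarz methods \cite{LS} depend on the Euclidean norm of the $m$ distances instead of their maximum, and under \eqref{reg} their guarantee is no better. The best bound we know of comes from the ball acceleration method of Carmon, Jambulapati, Jin and Sidford \cite{CJJS}. Applied with restarts to smoothed distance functions, it gives $(m\kappa^{2/3}+\sqrt m\,\kappa)L$ up to further logarithmic factors. The lower bounds for unrestricted randomized methods in \cite{CJJS,WS} rely on nonquadratic functions and do not apply to subspaces, while those in \cite{HXZ} restrict the class of methods.

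Our main theorem states that, for $\kappa\ge3\sqrt m$ and up to absolute constants,
\begin{equation}\label{main}
\Nall\asymp\sqrt m\,\kappa L,\qquad\qquad \Nhull\asymp\sqrt m\,\kappa L+m(\kappa L)^{2/3}.
\end{equation}
Both orders are attained by circumcentered methods. For $4\le\kappa\le3\sqrt m$, the order of $\Nall$ is $m+\kappa^2L$ up to one logarithmic factor. For example, if $\kappa=3\sqrt m$ and $\varepsilon=1/4$, then $O(m)$ reflections suffice, whereas every hull method needs order $m^{4/3}$. Thus the term $m\kappa^{2/3}$, whose counterpart for maxima of general convex functions cannot be avoided \cite{CJJS}, disappears for subspaces, but only if the method leaves the hull. A logarithmic gain from dropping a span assumption was observed for finite sums in \cite{HLOY}.

Several ingredients of our methods are borrowed. Cuts taken at averages of the iterates appear in accelerated bundle methods \cite{Lan}, and the hyperplane that summarizes past progress goes back to Haugazeau \cite{Hau}. Random sketches were used to select Kaczmarz steps in \cite{EN}, and replacing a sketch once it has triggered an action is the sketch switching of \cite{BJWY}. The barrier in Section~4 is a scalar form of the one in \cite{BSS}. What frees $\Nall$ of extra logarithms is that our sketches start with constant size and grow only when progress pays for them, and that \eqref{reg} is applied to the \emph{expectation} of the averaged iterate.

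The plan of the paper is as follows. Section~2 studies an auxiliary random process, from which Section~3 derives the upper bounds on $\Nall$. Section~4 deals with hull methods and Section~5 with lower bounds. Section~6 collects what remains open.

\section{On an auxiliary random process}

Let $Q_i$ be the orthogonal projector onto the normal space of $U_i$. Each reflection provides a \emph{bisector}
\[
H_i(w)\coloneqq\{v\in\RR^n:\|v-w\|=\|v-R_{U_i}(w)\|\},
\]
which is a hyperplane, or $\RR^n$ if $w\in U_i$. The CRM iterate is the projection of $x$ onto the intersection of the bisectors of its $m$ reflections. Our methods take circumcenters in this sense.

The methods commute with translations. So, for the analysis in Sections~2--4, we place the origin at $P_S(x)$, and we assume $x\neq0$. Then $S$ and the $U_i$ are linear, $x\in S^\perp$, and \eqref{reg} becomes
\begin{equation}\label{reglin}
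\|v\|\le\kappa\max_{i\in I}\|Q_iv\|\qquad\text{for all }v\in S^\perp .
\end{equation}

\begin{lemma}\label{basic}
Let $i\in I$. Then:
\begin{description}
\item[(i)] $H_i(w)=\{Q_iw\}^\perp\supset U_i$ and $\dist(w,H_i(w))=\|Q_iw\|$;
\item[(ii)] If $V\supset S$ is a subspace, $z\in S^\perp$ and $z^+=P_V(z)$, then $z^+\in S^\perp$ and $\|z\|^2-\|z^+\|^2=\|z-z^+\|^2$. This quantity is at least $\|Q_iz\|^2$ when $V\subset H_i(z)$;
\item[(iii)] Given $u\in U_i$ and $g\in\RR^n$, one reflection suffices to evaluate $\langle g,Q_iv\rangle$ at all $v\in\RR^n$;
\item[(iv)] If no subspace can be discarded without changing $S$, then $\kappa\ge\sqrt m$.
\end{description}
\end{lemma}

\begin{proof}
\textbf{(i)} Use $R_{U_i}(w)=w-2Q_iw$ and $\|R_{U_i}(w)\|=\|w\|$.

\noindent\textbf{(ii)} We have $z-z^+\in V^\perp\subset S^\perp$. The rest is Pythagoras and (i).

\noindent\textbf{(iii)} Reflecting $u+g$ reveals $Q_ig$, and $\langle g,Q_iv\rangle=\langle Q_ig,v-u\rangle$.

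\noindent\textbf{(iv)} Take unit vectors $v_j\in S^\perp\cap\bigcap_{l\ne j}U_l$. For some choice of signs, $v=\sum_j\pm v_j$ has $\|v\|^2\ge m$, while $\|Q_jv\|=\|Q_jv_j\|\le1$ for all $j$.
\end{proof}

Fix an integer $K\ge1$ and a number $\theta>0$. We define a piecewise constant random path $z(t)$ in a fictitious time $t\in[0,K]$, whose $K$ unit intervals are called \emph{rounds}. Its centroid is
\[
c(t)\coloneqq\frac{\sigma(t)}t,\quad\text{where}\quad\sigma(t)\coloneqq\int_0^tz(s)\,ds,\qquad c(0)\coloneqq x .
\]
The process starts from $z=x$ and stores one bisector $B_i$ per subspace, initially $B_i=\RR^n$. To \emph{recenter along} a set $H$ means to replace $z$ by its projection onto
\begin{equation}\label{V}
V\coloneqq B_1\cap\cdots\cap B_m\cap H\cap\{v:\langle x-z,v-z\rangle=0\}.
\end{equation}
This takes a linear system of order at most $m+2$, compared with order $m$ for CRM. At any time, each index $i$ has one open \emph{window}, of some \emph{level} $j\in\{1,2,\ldots\}$, governed by three rules.

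\medskip
\noindent\textbf{(a)} When the window opens, at time $\tau$, set $B_i\coloneqq H_i(c(\tau))$ and recenter along $\RR^n$. Then draw new independent standard Gaussian vectors $g_1,\ldots,g_{4j}\in\RR^n$, the \emph{monitor} of the window, and apply Lemma~\ref{basic}(iii) to each of them with $u=P_{U_i}(c(\tau))$. This costs $4j+1$ reflections.

\noindent\textbf{(b)} While the window is open, an independent Poisson clock of rate $j$ runs. At each ring, recenter along $H_i(z)$. This costs one reflection.

\noindent\textbf{(c)} An \emph{alarm} occurs at the first time $t$, before the end of the round, such that
\[
\frac1{4j}\sum_{l=1}^{4j}\int_\tau^t\langle g_l,Q_iz(s)\rangle^2\,ds=\theta^2 .
\]
The window then closes, and a window of level $j+1$ opens for $i$.

\medskip
\noindent Each round begins by opening a window of level $1$ for every index and ends by closing all windows. Simultaneous events are handled in the order of their indices. Since $z$ is constant between events, the process can be run from one event to the next. The \emph{mass} of a window $[\tau,\tau')$ of index $i$ is
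\[
A\coloneqq\theta^{-2}\int_\tau^{\tau'}\|Q_iz(s)\|^2\,ds .
\]

\begin{lemma}\label{process}
Consider the process above and a window $[\tau,\tau')$ of index $i$, level $j$ and mass $A$. Then:
\begin{description}
\item[(i)] The process is well defined, $z(t)\in S^\perp$, $\|z(t)\|$ is nonincreasing and $\langle x,z(t)\rangle=\|z(t)\|^2$;
\item[(ii)] $\|Q_i\sigma(\tau')\|^2\le\|Q_i\sigma(\tau)\|^2+\theta^2(\tau'-\tau)A$;
\item[(iii)] $\PP(A>u)\le\big(e/(1+u)\big)^{2j}$ for all $u\ge0$;
\item[(iv)] $\PP(\text{the window ends with an alarm})\le2\,\EE A$.
\end{description}
Items (iii) and (iv) hold conditionally on the history preceding the drawing of the monitor.
\end{lemma}

\begin{proof}
\textbf{(i)} Suppose that $z\in S^\perp$ and $\langle x-z,z\rangle=0$, as is true at the start. The last set in \eqref{V} is then $\{x-z\}^\perp$, so $V$ is a subspace containing $S$ and Lemma~\ref{basic}(ii) applies. The new point $z^+$ is orthogonal to $x-z$ and to $z-z^+$, hence to $x-z^+$.

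It remains to see that events do not accumulate. A window that ends with an alarm has length at least $\theta^2/(2n\|x\|^2)$ whenever the mean of the $\|g_l\|^2$ is at most $2n$. By Markov's inequality, each monitor has this property with probability at least $1/2$, independently of the others. So, almost surely, each round has finitely many windows and rings.

\noindent\textbf{(ii)} During the window, $z(s)\in B_i$, so $Q_iz(s)$ is orthogonal to $Q_i\sigma(\tau)$. Thus
\[
\|Q_i\sigma(\tau')\|^2=\|Q_i\sigma(\tau)\|^2+\Big\|\int_\tau^{\tau'}Q_iz(s)\,ds\Big\|^2,
\]
and the Cauchy--Schwarz inequality gives the claim.

\noindent\textbf{(iii)} Let the current round end at time $k$. Let $\hat z$ be the path on $[\tau,k)$ obtained from the same random choices, but with the alarm of this window switched off. A monitor acts only through its alarm. Therefore $\hat z$ is independent of $g_1,\ldots,g_{4j}$, and $z=\hat z$ on $[\tau,\tau')$. We condition on $\hat z$ as well and set
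\[
M(t)\coloneqq\theta^{-2}\!\int_\tau^t(Q_i\hat z)(Q_i\hat z)^{T}ds,\qquad a(t)\coloneqq\operatorname{tr}M(t),\qquad X(t)\coloneqq\frac1{4j}\sum_{l=1}^{4j}\langle g_l,M(t)g_l\rangle .
\]
Both $a$ and $X$ are continuous and nondecreasing, $\EE X(t)=a(t)$ and $A=a(\tau')\le a(k)$. For $u<a(k)$, let $t_u$ be the last time with $a(t_u)=u$. Then $A>u$ if, and only if, $X(t_u)<1$. Hence
\[
\PP(A>u)\le e^{2j}\,\EE e^{-2jX(t_u)}=e^{2j}\det\big(\Id+M(t_u)\big)^{-2j}\le\Big(\frac e{1+u}\Big)^{2j}.
\]

\noindent\textbf{(iv)} Keep this conditioning and let $\alpha\coloneqq\min\{1,a(k)\}$. By Markov's inequality, an alarm has probability at most $\PP(X(k)\ge1)\le\alpha$, and $\PP(A>u)=\PP(X(t_u)<1)\ge1-u$ for $u<a(k)$. So $\EE A\ge\int_0^\alpha(1-u)\,du\ge\alpha/2$.
\end{proof}

\section{Convergence analysis of the monitored circumcentered--reflection method}

We first show that large monitors and fast clocks are paid for by the decrease of the error.

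\begin{lemma}\label{cost}
The expected number of reflections of the process is at most $6mK+20\|x\|^2/\theta^2$.
\end{lemma}

\begin{proof}
Fix an index $i$ and a round. Let $J$ be the number of alarms of $i$ in this round. Let $A_j$ be the mass of its window of level $j$, with $A_j=0$ if that window never opens. Opening the windows costs $5+\sum_{j=1}^J(4j+5)$ reflections, and the expected number of rings is at most $\EE(J+1)$. By Lemma~\ref{process}(iv), the expected cost is at most
\[
6+10\sum_{j\ge1}j\,\PP(J\ge j)\le6+20\sum_{j\ge1}j\,\EE A_j .
\]
The clock of a window of level $j$ has rate $j$. Hence $\theta^2\sum_jj\,\EE A_j$ is the expected sum of the values of $\|Q_iz\|^2$ just before the rings of $i$ in this round. At such a ring, $\|z\|^2$ drops by at least $\|Q_iz\|^2$, by Lemma~\ref{basic}(ii). All drops together are at most $\|x\|^2$, so summing over indices and rounds finishes the proof.
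\end{proof}

A small monitor is unreliable, and at any moment some of the $m$ monitors may be far off. The next lemma avoids this difficulty by taking the expectation before the maximum in \eqref{reglin}.

\begin{lemma}\label{gain}
It holds that $\EE\|z(K)\|^2\le3\kappa\theta\|x\|/\sqrt K$.
\end{lemma}

\begin{proof}
Fix $i$ and a round, and let $A_j$ be as above. For $u\ge3$, Lemma~\ref{process}(iii) gives
\[
\PP\big(\max_jA_j>u\big)\le\sum_{j\ge1}\Big(\frac e{1+u}\Big)^{2j}\le\frac{2e^2}{(1+u)^2},
\]
so $\EE\max_jA_j\le3+e^2/2<9$. The lengths of the windows of $i$ in a round add up to $1$. By Lemma~\ref{process}(ii), the round increases $\|Q_i\sigma\|^2$ by at most $\theta^2\max_jA_j$. Therefore $\EE\|Q_i\sigma(K)\|^2\le9\theta^2K$.

The deterministic vector $v\coloneqq\EE\sigma(K)$ lies in $S^\perp$, and Jensen's inequality yields $\|Q_iv\|\le3\theta\sqrt K$ for every $i$. By \eqref{reglin}, $\|v\|\le3\kappa\theta\sqrt K$. Finally, Lemma~\ref{process}(i) provides
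\[
K\,\EE\|z(K)\|^2\le\EE\int_0^K\langle x,z(t)\rangle\,dt=\langle x,v\rangle\le3\kappa\theta\sqrt K\,\|x\| .\qedhere
\]
\end{proof}

The \emph{monitored CRM} is now defined as follows. Set $K\coloneqq\lceil12\kappa/\sqrt m\rceil$ and $x_0\coloneqq x$. For $p\ge0$, let $x_{p+1}$ be the endpoint $z(K)$ of a new run of the process, with $x_p$ in place of $x$ and with $\theta=2^{-p}\delta/\sqrt{mK}$.

\begin{theorem}\label{upper}
Assume \eqref{reg} and $\delta\ge\dist(x,S)$. Then the monitored {\rm CRM} satisfies
\[
\EE\|x_p-P_S(x)\|^2\le4^{-p}\delta^2\qquad\text{for all }p\ge0,
\]
and the expected number of reflections needed to compute $x_p$ is at most $26p\,(m+12\sqrt m\,\kappa)$.
\end{theorem}

\begin{proof}
All $x_p$ lie in $S^\perp$, so the lemmas apply to every run. If $\EE\|x_p\|^2\le4^{-p}\delta^2$, then Lemma~\ref{gain} gives
\[
\EE\|x_{p+1}\|^2\le\frac{3\kappa}{K\sqrt m}\,2^{-p}\delta\;\EE\|x_p\|\le4^{-p-1}\delta^2 .
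\]
By Lemma~\ref{cost}, the expected cost of this run is at most $26mK\le26(m+12\sqrt m\,\kappa)$.
\end{proof}

If $\kappa$ is much smaller than $\sqrt m$, it is wasteful to visit every subspace in every run. Monitors of logarithmic size then give a simpler method.

\begin{theorem}\label{small}
For every $\kappa\ge1$, it holds that $\Nall=O\big((m+\kappa^2L)\log(m+\kappa^2L)\big)$.
\end{theorem}

\begin{proof}
Let $N\coloneqq\lceil16\kappa^2\rceil\lceil L\rceil$ and $q\coloneqq\lceil12\log(8(m+N)(N+1))\rceil$. Give each index $i$ a monitor of $q$ Gaussian vectors, with \emph{reading} $\frac1q\sum_l\langle g_l,Q_iz\rangle^2$ at $z$. Start from $z=x$ and go through the stages $p=1,\ldots,\lceil L\rceil$, with $\theta_p\coloneqq2^{-p}\delta/\kappa$. As long as some reading exceeds $\theta_p^2/2$, take the first such index $i$, replace $z$ by $P_{U_i}(z)$ and redraw the monitor of $i$. Stop after $N$ projections in any case. The cost is at most $(m+N)(q+1)$ reflections.

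At a fixed point $z$, a reading has the law of $\|Q_iz\|^2\chi_q^2/q$. By Chernoff's bound, it is within a factor $2$ of $\|Q_iz\|^2$ except with probability at most $2e^{-q/12}$. The run in which a given monitor is ignored is independent of that monitor and visits at most $N+1$ points. These include all points at which the true run reads that monitor. There are at most $m+N$ monitors, so with probability at least $3/4$ all readings are correct within a factor $2$.

In that event, a completed stage $p$ ends with $\max_i\|Q_iz\|\le\theta_p$, hence with $\|z\|\le2^{-p}\delta$. So stage $p$ begins with $\|z\|^2\le4\kappa^2\theta_p^2$, and each of its projections lowers $\|z\|^2$ by more than $\theta_p^2/4$. It has fewer than $16\kappa^2$ projections, so all stages are completed and the method succeeds.
\end{proof}

\section{Convergence analysis within the affine hull}

A hull method cannot draw monitors, so it has to learn from past distances which subspaces deserve more reflections. The following \emph{balanced CRM} does this. Its iteration uses neither $\kappa$ nor $\delta$.

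At all times, $z(t)$ is the projection of $x$ onto the intersection of \emph{all} bisectors obtained up to and including time $t$. At time $0$, reflect $c_0\coloneqq x$ onto every $U_i$, and set $\Gamma_0\coloneqq\Delta_0\coloneqq\|x-z(0)\|^2$ and $\lambda_i\coloneqq0$ for $i\in I$. Round $k\ge1$ occupies the time interval $(k-1,k]$ and has three parts.

\medskip
\noindent\textbf{(a)} Find the number $b>\max_i\lambda_i$ with $\sum_i(b-\lambda_i)^{-1}=m$, and set $n_i\coloneqq\lceil2/(b-\lambda_i)\rceil$.

\noindent\textbf{(b)} For each $i$, reflect $z$ onto $U_i$ at the rings of an independent Poisson clock of rate $n_i$. Also divide the round into $n_i$ equal intervals, and at the end of each interval $J$ reflect onto $U_i$ the mean $c_J$ of $z$ over $J$.

\noindent\textbf{(c)} With $c_k$ the mean of $z$ over the round, set
\[
\Delta_k\coloneqq\|z(k-1)-z(k)\|^2,\qquad\Gamma_k\coloneqq\tfrac12\Gamma_{k-1}+\Delta_k,\qquad\ell_{ik}\coloneqq\|Q_ic_k\|^2/\Gamma_k,
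\]
and add $\ell_{ik}$ to $\lambda_i$.

\medskip
The vector $Q_ic_k$ is the mean of the known vectors $Q_ic_J$. Since $\sum_in_i\le3m$, a round costs at most $6m$ reflections in expectation. This is a hull method, because $z(t)-x$ is a combination of vectors $w-R_{U_i}(w)$ already computed.

The points $z(t)$ are projections of $x$ onto decreasing subspaces containing $S$. Hence they lie in $S^\perp$, and each jump of $z$ is orthogonal to all later values and jumps. In particular, $\|z(s)-z(t)\|^2=\|z(s)\|^2-\|z(t)\|^2$ for $s\le t$. We write $\nu_k\coloneqq\sum_in_i^2\ell_{ik}$, with the $n_i$ of round $k$.

\begin{lemma}\label{balance}
For the balanced {\rm CRM}, the following hold:
\begin{description}
\item[(i)] For each $i$, the vectors $Q_ic_0,Q_ic_1,\ldots$ are mutually orthogonal;
\item[(ii)] In round $k$, $n_i^2\|Q_ic_k\|^2\le\min\big\{\Delta_k,\ n_i\int_{k-1}^k\|Q_iz(t)\|^2dt\big\}$;
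\item[(iii)] $\EE\sum_{k=1}^K\nu_k\le2K\log2+4\log\kappa$;
\item[(iv)] After $K$ rounds, $\max_i\lambda_i\le1+\frac1{2m}\sum_{k=1}^K\nu_k$.
\end{description}
\end{lemma}

\begin{proof}
\textbf{(i)} Once a point $w$ has been reflected onto $U_i$, all later values of $z$, and their means, are orthogonal to $Q_iw$. So $Q_ic_0$ and the vectors $Q_ic_J$, over all intervals $J$ of index $i$, are mutually orthogonal.

\noindent\textbf{(ii)} By the above, $n_i^2\|Q_ic_k\|^2=\sum_J\|Q_ic_J\|^2$, summed over the intervals of $i$ in round $k$. Jensen's inequality gives the second bound. If $J=(s,t]$, then $z(t)\in H_i(c_J)$, whence
\[
\|Q_ic_J\|^2\le\|c_J-z(t)\|^2\le\|z(s)\|^2-\|z(t)\|^2 .
\]
Summing over $J$ gives the first bound.

\noindent\textbf{(iii)} During round $k$, let $\Gamma(t)\coloneqq\frac12\Gamma_{k-1}+\|z(k-1)\|^2-\|z(t)\|^2\le\Gamma_k$. Since $z(t)$ is orthogonal to $Q_ic_{k-1}$,
\[
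\|Q_iz(t)\|^2\le\|z(t)-c_{k-1}\|^2\le\Delta_{k-1}+\|z(k-1)\|^2-\|z(t)\|^2\le2\Gamma(t).
\]
Thus $y_i(t)\coloneqq\|Q_iz(t)\|^2/\Gamma(t)$ lies in $[0,2]$. By Lemma~\ref{basic}(ii), a ring of clock $i$ raises $\log\Gamma$ by at least $\log(1+y_i)\ge y_i/2$, with $y_i$ evaluated just before the ring. Together with (ii), this gives
\[
\EE\nu_k\le\EE\sum_in_i\int_{k-1}^ky_i(t)\,dt\le2\,\EE\log\frac{2\Gamma_k}{\Gamma_{k-1}} .
\]
Now sum over $k$, and use $\Gamma_K\le\|x\|^2$ and $\Gamma_0\ge\max_i\|Q_ix\|^2\ge\|x\|^2/\kappa^2$.

\noindent\textbf{(iv)} Let $d_i\coloneqq b-\lambda_i$ at the start of round $k$. By (ii), $\ell_{ik}\le n_i^{-2}\le d_i/2$, so
\[
\sum_i\frac1{d_i-\ell_{ik}}\le\sum_i\Big(\frac1{d_i}+\frac{2\ell_{ik}}{d_i^2}\Big)\le m+\frac{\nu_k}2 .
\]
With the updated $\lambda_i$, the function $f(\beta)\coloneqq m/\sum_i(\beta-\lambda_i)^{-1}$ therefore satisfies $f(b)\ge1-\nu_k/(2m)$. By the Cauchy--Schwarz inequality, $f'\ge1$ on $(\max_i\lambda_i,\infty)$. The next value of $b$ solves $f=1$, so it is at most $b+\nu_k/(2m)$. Initially $b=1$, and always $b>\max_i\lambda_i$.
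\end{proof}

\begin{theorem}\label{hull}
Assume \eqref{reg} with $\kappa\ge\sqrt m$, and let $h\ge3(\kappa L)^{2/3}+22\kappa L/\sqrt m$ be an integer. Then, with probability at least $7/8$, the balanced {\rm CRM} satisfies
\[
\|z(2h)-P_S(x)\|\le\varepsilon\dist(x,S).
\]
The expected number of reflections is at most $m+12mh$.
\end{theorem}

\begin{proof}
The cost was computed above. Let $K\coloneqq2h$, and note that $K\ge\log\kappa$. By Lemma~\ref{balance}(iii) and Markov's inequality, $\sum_{k=1}^K\nu_k\le48K$ with probability at least $7/8$. Assume this event, and set
\[
v\coloneqq\sum_{k=1}^K\Gamma_k^{-1/2}c_k,\qquad T_k\coloneqq\sum_{j=1}^k\Gamma_j^{-1/2},\qquad\rho_k\coloneqq T_{k-1}\Gamma_k^{1/2},\qquad D\coloneqq\kappa^2\Big(1+\frac{48h}m\Big).
\]
By Lemma~\ref{balance}(i), $\|Q_iv\|^2$ is the value of $\lambda_i$ after $K$ rounds. So Lemma~\ref{balance}(iv) and \eqref{reglin} give $\|v\|^2\le D$.

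Each $c_j$ equals $z(K)$ plus a combination of the differences $z(t-)-z(t)$ at the jumps. The coefficients lie in $[0,1]$ and equal $1$ for the jumps after round $j$. By orthogonality,
\begin{equation}\label{hardy}
T_K^2\|z(K)\|^2+\sum_{k=1}^KT_{k-1}^2\Delta_k\le\|v\|^2\le D .
\end{equation}
Using $\Delta_k=\Gamma_k-\frac12\Gamma_{k-1}$, $T_0=0$ and $T_k\Gamma_k^{1/2}=\rho_k+1$, we get
\[
\sum_{k=1}^KT_{k-1}^2\Delta_k\ge\sum_{k=1}^K\Big(\rho_k^2-\frac{(\rho_k+1)^2}2\Big)\ge\sum_{k=1}^K\Big(\frac{\rho_k^2}4-\frac32\Big).
\]
As $D\ge48h$, it follows that $\sum_k\rho_k^2\le4D+12h\le5D$. The choice of $h$ gives $h^3\ge10\kappa^2L^2$ and $h^3\ge480\kappa^2L^2h/m$, hence $h^3\ge5DL^2$. The function $t\mapsto\log(1+t^{-1/2})$ is convex and decreasing, and $1+a\ge2^a$ on $[0,1]$. Therefore
\[
\frac{T_K}{T_h}=\prod_{k=h+1}^{2h}\Big(1+\frac1{\rho_k}\Big)\ge\bigg(1+\sqrt{\frac h{5D}}\bigg)^h\ge2^{\sqrt{h^3/(5D)}}\ge\frac1\varepsilon .
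\]
Finally, H\"older's inequality gives $h^3\le T_h^2\sum_{k=1}^h\Gamma_k\le2T_h^2\|x\|^2$. By \eqref{hardy},
\[
\|z(K)\|^2\le\frac D{T_K^2}\le\frac{2D}{h^3}\,\varepsilon^2\|x\|^2\le\varepsilon^2\|x\|^2 .\qedhere
\]
\end{proof}

\section{On lower bounds for reflection based methods}

Our hard instances are chains, as is customary \cite{Nes}. Spreading independent chains over pairs of indices follows \cite{WS}, and hiding the links of one chain among the indices follows \cite{CJJS}. Rotational invariance was used for lower bounds on a single quadratic in \cite{BHSW,CDLLN}.

Let $\gamma\in[1/2,1)$, let $v_0\in\RR^d$ be a unit vector and let $O_1,\ldots,O_N$ be orthogonal $d\times d$ matrices. A \emph{chain} consists of the following \emph{links}, numbered $0,\ldots,N$, in the unknown $\xi=(\xi_0,\ldots,\xi_N)\in(\RR^d)^{N+1}$:
\[
\xi_0=v_0,\qquad\xi_j=\gamma O_j\xi_{j-1}\quad(j=1,\ldots,N).
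\]
Its only solution is $s=(\gamma^jv_j)_{j=0}^N$, where $v_j\coloneqq O_jv_{j-1}$. The linear map $\xi\mapsto(\xi_0,(\xi_j-\gamma O_j\xi_{j-1})_{j\ge1})$ differs from $\Id$ by an operator of norm at most $\gamma$. Since $1+\gamma^2\le2$, this gives
\begin{equation}\label{chain}
\sum_{j=0}^N\dist(\xi,\text{link }j)^2\ge\tfrac12(1-\gamma)^2\|\xi-s\|^2 .
\end{equation}
Links of equal parity involve disjoint blocks. So, for a subspace defined by such links, the squared distances add up and the reflection acts on each link separately. For link $j\ge1$ it can be computed from the two products $O_j\xi_{j-1}$ and $O_j^T\xi_j$. An index that receives no link has $U_i=\RR^n$. We will also use
\begin{equation}\label{gamma}
\gamma\ge4^{-(1-\gamma)} .
\end{equation}
In this section $x=0$, and $\delta$ is the norm of the solution.

\begin{lemma}\label{lowerall}
If $\kappa\ge4$, then $\Nall\ge\max\big\{\frac m4,\ \frac1{46}\kappa\min\{\kappa,\sqrt m\}L\big\}$.
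\end{lemma}

\begin{proof}
For the first bound, take $n=1$. Let one uniformly chosen $U_i$ be $\{1\}$ or $\{-1\}$ with equal probability, and let the others be $\RR$. With at most $m/4$ reflections, a method finds that index with probability at most $1/4$, so it succeeds with probability at most $5/8$.

For the second bound, set $p\coloneqq\lfloor\min\{m/2,\kappa^2/16\}\rfloor\ge\min\{m,\kappa^2\}/32$ and $\gamma\coloneqq1-2\sqrt p/\kappa$. Take the Cartesian product of $p$ chains, with all matrices independent and uniformly distributed on the orthogonal group. Let $U_{2r-1}$ and $U_{2r}$ be given by the odd and the even links of chain $r$. There are $2p$ proper subspaces, so \eqref{chain} implies \eqref{reg}. Consider a method with budget $q$. Suppose that it makes $q_r$ calls to the two subspaces of chain $r$ and returns $w$.

We disclose more than the method asks for. At the $j$-th call to a chain, $j\le N$, we first disclose the required products that do not involve $O_j$, then $v_j=O_jv_{j-1}$, and then the required products with $O_j$ and $O_j^T$. At later calls we just disclose the required products. After $w$ is returned, we disclose the remaining $v_j$ in increasing order. Each disclosure is the product of one matrix, or its transpose, with a vector determined by the past. Hence, given the past, the matrices stay independent, each uniform among the orthogonal matrices consistent with its disclosed products.

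Fix a chain $r$. Let $F_j$ be the span of the vectors whose image under $O_j$ is known just before $v_j$ is disclosed, and let $F_{N+1}\coloneqq\{0\}$. Then $F_1=\{0\}$ and $\dim F_j\le2N$. Let $E_j\coloneqq F_{j+1}$ if $j\le q_r$. Otherwise, let $E_j$ be spanned by $F_{j+1}$ and the block $w_j$ of the output in this chain. By the order of the disclosures, $E_j$ is determined before $v_j$ is disclosed. Write
\[
v_j=O_jP_{F_j}(v_{j-1})+O_jP_{F_j^\perp}(v_{j-1}).
\]
The first term vanishes for $j=1$ and has norm at most $\|P_{E_{j-1}}(v_{j-1})\|$ for $j>1$. Given the past, the second term is uniform on a sphere of radius at most $1$ in a subspace of dimension at least $d-2N$. By induction and Minkowski's inequality,
\begin{equation}\label{blind}
\big(\EE\|P_{E_j}(v_j)\|^2\big)^{1/2}\le j\,\sqrt{\frac{2N+1}{d-2N}} .
\end{equation}
For $j>q_r$ we have $w_j\in E_j$, so $\|w_j-\gamma^jv_j\|^2\ge\gamma^{2j}-\|P_{E_j}(v_j)\|^2$. Let $Z$ be the sum of $\|P_{E_j}(v_j)\|^2$ over all chains and all $1\le j\le N$. Since $\sum_rq_r\le q$, convexity yields
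\[
\|w-P_S(0)\|^2\ge\sum_{r=1}^p\frac{\gamma^{2q_r+2}-\gamma^{2N+2}}{1-\gamma^2}-Z\ge\frac p{1-\gamma^2}\big(\gamma^{2q/p+2}-\gamma^{2N+2}\big)-Z .
\]
Moreover, $\delta^2\le p/(1-\gamma^2)$. If $\gamma^{q/p+1}>\varepsilon$, choose $N$ so large that the last parenthesis exceeds $\varepsilon^2$. By \eqref{blind}, $\EE Z\to0$ as $d\to\infty$, and so the probability of success tends to $0$.

A method that succeeds with probability $3/4$ on all instances thus has $\gamma^{q/p+1}\le\varepsilon$. By \eqref{gamma}, $q/p+1\ge\kappa L/(4\sqrt p)$, and this number is at least $2$. Hence $q\ge\sqrt p\,\kappa L/8$, which implies the claim.
\end{proof}

\begin{lemma}\label{lowerhull}
If $\kappa\ge3\sqrt m$, then $\Nhull\ge\frac1{16}m(\kappa L)^{2/3}$.
\end{lemma}

\begin{proof}
Let $k\coloneqq\lfloor(\kappa L/8)^{2/3}\rfloor\ge1$ and $h\coloneqq\lfloor m/2\rfloor$. Take one chain with $d=1$, $v_0=O_j=1$, $N=2k-1$ and $1-\gamma=\min\{1/2,\,2\sqrt k/\kappa\}$. Assign link $j$ to an index $\pi_j$, chosen independently and uniformly in $\{1,\ldots,h\}$ for odd $j$ and in $\{h+1,\ldots,2h\}$ for even $j$. At most $\min\{2k,m\}$ subspaces are proper, so \eqref{chain} implies \eqref{reg} for either value of $\gamma$.

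Suppose that the current hull lies in the span of the coordinates $0,\ldots,j-1$, as it does at the start with $j=0$. Its points satisfy all links beyond $j$. Therefore the answers do not depend on $\pi_{j+1},\pi_{j+2},\ldots$, and they depend on $\pi_j$ only through whether the called index equals $\pi_j$. The hull stays in this span until $\pi_j$ is called, and that call adds at most coordinate $j$. Given the past, the search for $\pi_j$ ends within $t$ calls with probability at most $t/h$.

Consequently, the number of calls needed to find $\pi_0,\ldots,\pi_k$ in turn stochastically dominates a sum of $k+1$ independent uniform variables on $\{1,\ldots,h\}$. This sum is symmetric about $(k+1)(h+1)/2\ge m(\kappa L)^{2/3}/16$. With a smaller budget, the output $w$ therefore vanishes in coordinates $k,\ldots,2k-1$ with probability at least $1/2$. In that case, by \eqref{gamma},
\[
\frac{\|w-s\|^2}{\delta^2}\ge\frac{\gamma^{2k}}{1+\gamma^{2k}}\ge\frac12\,4^{-4k^{3/2}/\kappa}\ge\frac\varepsilon2>\varepsilon^2 .\qedhere
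\]
\end{proof}

We can now put the upper and lower bounds together.

\begin{theorem}
Let $m\ge2$, $\varepsilon\in(0,1/4]$ and $L=\log_2(1/\varepsilon)$. With absolute implied constants:
\begin{description}
\item[(i)] If $\kappa\ge3\sqrt m$, then $\Nall=\Theta(\sqrt m\,\kappa L)$ and $\Nhull=\Theta\big(\sqrt m\,\kappa L+m(\kappa L)^{2/3}\big)$;
\item[(ii)] If $4\le\kappa\le3\sqrt m$, then $\Nall=\Omega(m+\kappa^2L)$ and $\Nall=O\big((m+\kappa^2L)\log(m+\kappa^2L)\big)$.
\end{description}
\end{theorem}

\begin{proof}
\textbf{(i)} Take $p=\lceil L\rceil+2$ in Theorem~\ref{upper}, and the least admissible $h$ in Theorem~\ref{hull}. Each method then fails with probability at most $1/8$. Stop it if it would exceed eight times the bound on its expected cost. By Markov's inequality, this adds at most $1/8$ to the probability of failure. The lower bounds follow from Lemmas~\ref{lowerall} and~\ref{lowerhull} and from $\Nhull\ge\Nall$.

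\noindent\textbf{(ii)} Combine Theorem~\ref{small} and Lemma~\ref{lowerall}.
\end{proof}

\section{Outlook}

We have determined the order \eqref{main} of the number of reflections needed for problem \eqref{problem} when $\kappa\ge3\sqrt m$, both with and without the hull restriction. Circumcentered methods are optimal in the two cases. For smaller $\kappa$, a logarithmic gap remains in $\Nall$, and we have not determined $\Nhull$.

Only reflections have been counted. This is the relevant measure when they dominate the work, for instance when each of them is a large linear solve. For hyperplanes, reading all monitors is as expensive as a round of reflections, and we claim no saving in arithmetic. The monitored CRM needs $\kappa$ and $\delta$, although $\delta=\kappa\max_i\dist(x,U_i)$ is available after $m$ reflections. The balanced CRM needs neither, but it stores every bisector. A method with the advantages of both would be of interest, as would a study of rounding errors.

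Finally, our proofs need consistency and affine sets. Consistency makes the bisectors intersect. The affine structure lets a single reflection of a random point report on $\dist(v,U_i)$ at every later iterate $v$. It is natural to ask which other families of convex sets admit such monitors, and what replaces \eqref{main} when the subspaces have no common point.

\end{document}
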